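# Fictitious Play in 3×3 Games: rigidity of dithering behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Strien and Sparrow studied fictitious play in a family of games extending Shapley's example, by means of a flow induced on the three-sphere. They found a periodic orbit of 'jitter type' surrounded by chaos, and showed that this behaviour survives small changes of the payoffs. We show that it is nevertheless as far from structurally stable as it can be. Among bimatrix rock–paper–scissors games, an open set containing their family, almost every game is determined by the topological type of its induced flow, up to relabelling and linear equivalence. So there are ten moduli, the largest possible number. No two members of their family have topologically equivalent induced flows. We also show that, within this class, every game is determined up to linear equivalence by the set of its sequences of play.

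## 1. Introduction

Our aim is to find out how much of a game can be recovered from the qualitative behaviour of fictitious play. We start from the family

$$A_\beta=\begin{pmatrix}1&0&\beta\\ \beta&1&0\\0&\beta&1\end{pmatrix},\qquad B_\beta=\begin{pmatrix}-\beta&1&0\\0&-\beta&1\\1&0&-\beta\end{pmatrix},\qquad 0<\beta<1,\tag{1.1}$$

of [10, 12], which tends to Shapley's example [9] as $\beta\to0$.

We shall work in a larger class. Label the strategies of a $3\times3$ game by $\mathbb Z/6$, giving row $i$ the label $2i-1$ and column $j$ the label $2j-2$. Let $\pi(m,n)$ be the payoff to the owner of $m$ when the opponent plays $n$. We speak of a *rock–paper–scissors (RPS) game* if, for all $n$,

$$a_n:=\pi(n+1,n)-\pi(n+3,n)>0,\qquad b_n:=\pi(n+3,n)-\pi(n+5,n)>0 .$$

Put $s_n=a_n+b_n$. RPS games form an open subset of $\mathbb R^{18}$. In (1.1), $(a_n,b_n)$ is $(1-\beta,\beta)$ for even $n$ and $(1,\beta)$ for odd $n$.

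Fictitious play is the differential inclusion

$$\frac{dp}{dt}\in\frac1t\,\big(BR(p)-p\big)\tag{1.2}$$

on the product $\Sigma$ of the two strategy simplices, where $BR(p)$ is the set of pairs of best responses. An RPS game has a unique interior equilibrium $E$. Identifying the points of each half-line from $E$, as in [12], gives the *induced flow* on $\partial\Sigma\cong S^3$. It has a hexagonal periodic orbit $\Gamma$ along which both players are indifferent.

For (1.1), van Strien and Sparrow [12] proved that $\Gamma$ is accumulated by periodic and chaotic orbits, along which the players dither for a long time between two strategies each. Their robustness theorem extends these properties to nearby games. One may hope to improve it, so that the whole phase portrait persists, or at least depends on only a few parameters. We show that no such improvement is possible.

### 1.1 Rigidity of the induced flow

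Two games are *linearly equivalent* if they differ by multiplying each player's payoffs by a positive constant and adding terms that depend only on the opponent's strategy. The class of an RPS game is given by the twelve numbers $a_n,b_n$, up to one scaling for each parity of $n$. So these classes form a ten-dimensional space.

Call two RPS games *isomorphic* if they are linearly equivalent after a rotation $n\mapsto n+j$ of the labels (for odd $j$ this interchanges the players). Two flows are *topologically equivalent* if some homeomorphism maps oriented orbits to oriented orbits. It need not preserve time, straight lines or best responses.

To specify the exceptional games, put

$$U_n=\frac{b_{n+1}}{s_{n+1}},\qquad V_n=\frac{a_{n+3}}{b_{n+3}},\qquad \gamma_n=\frac{b_{n+4}}{a_n},\qquad \tau_n=\frac{a_n}{s_{n+2}} .$$

Omitting the index $n$, define

$$\chi=\frac{U(1+V)+\tau(U+V)\gamma}{U+\tau(U+V)}\ \text{ if }\gamma>1+V,\qquad \chi=\frac{V(1-U)+\tau(U+V)\gamma}{V+\tau(U+V)}\ \text{ if }\gamma<1-U,\tag{1.3}$$

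and leave $\chi$ undefined otherwise. An RPS game is *generic* if

* **(G1)** for each $n$, the numbers $1/\tau_n$, $(\gamma_n-1-V_n)/V_n$ and $(1-U_n-\gamma_n)/U_n$ are non-zero and distinct;
* **(G2)** $\prod_{n\in S}\chi_n\ne1$ for each non-empty $S\subset\mathbb Z/6$ on which $\chi_n$ is defined.

**Theorem 1.1** [The topology determines the game]. *Let $G$ be a generic RPS game and $G'$ any RPS game. Their induced flows are topologically equivalent if and only if $G$ and $G'$ are isomorphic. The generic games form an open set, and the non-generic ones lie in a proper algebraic subset of $\mathbb R^{18}$.*

Thus the topological class of a generic game contains at most six linear equivalence classes of RPS games, and all ten parameters are moduli. In particular:

**Corollary 1.2.** *No RPS game has a neighbourhood in which all induced flows are topologically equivalent.*

### 1.2 The Shapley family

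**Theorem 1.3** [Every parameter is a bifurcation value]. *The induced flows of the games (1.1) are pairwise topologically inequivalent. These games are generic, except for $\beta=(\sqrt{13}-3)/2,\ \sqrt2-1,\ 1/2$ and $1/\sqrt2$.*

So Theorem 1.1 applies at and near the game with $\beta=(\sqrt5-1)/2$. That game is equivalent to a zero-sum game, and its induced flow is Hamiltonian [11].

### 1.3 Rigidity of play

The next result concerns (1.2) itself and needs no genericity. Take a piece of a solution which avoids $E$ and consists of finitely many segments, each aimed at a pair of pure strategies. Its *sequence of play* is the list of these pairs, without their durations.

**Theorem 1.4** [The order of the moves determines the game]. *Two RPS games have the same set of sequences of play if and only if they are linearly equivalent.*

### 1.4 The idea of the proof and related work

A periodic orbit near $\Gamma$ winds $k_n$ times around the $n$-th side that it passes. The vector $k=(k_n)$ has no obvious topological meaning. However, linking numbers determine the $\ell^1$-distance between two such vectors up to a bounded error. On a large scale a topological equivalence is therefore an isometry, and so it is linear. An exact form of the linking formula then shows that it respects the integer coding of these orbits. Finally we examine which codes barely occur. This recovers six functions on the circle, from which we read off the payoffs.

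The induced flow, the invariant quadrilaterals and the unbounded twisting around $\Gamma$ come from [10, 12]. Sections 2 and 3 put them in the exact form we need. Ostrovski and van Strien [7] classified the transition diagrams of non-degenerate zero-sum $3\times3$ games with a unique, interior equilibrium. All RPS games have the same diagram, so this invariant does not separate them.

Moduli of topological conjugacy go back to Palis [8], and the geometric Lorenz attractor has two [5]. The closest precedent we know is due to Togawa [13], who obtained one modulus of a saddle-focus loop from the links formed by nearby periodic orbits. Counting crossings of orbits of twist maps is classical [1], as is the topological invariance of winding numbers, see [4]. An analogue of Theorem 1.4 for polygonal billiards is proved in [3].

## 2. Basic results on RPS games

Let $w_n$ be the payoff of strategy $n$ minus that of strategy $n+2$, against $p=(p_m)$. Then

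$$w_n=a_{n-1}p_{n-1}-s_{n+1}p_{n+1}+b_{n+3}p_{n+3}.$$

For each player, the map $(p_m)\mapsto(w_{m-1})$ is given by the generator of an irreducible three-state Markov chain, so its kernel is spanned by a positive vector. Hence $w$ vanishes at a unique point $E$, which is interior. Moreover $w$ identifies the affine hull of $\Sigma$ with the space

$$\{w\in\mathbb R^6;\ w_n+w_{n+2}+w_{n+4}=0\text{ for all }n\}.$$

Strategy $n$ is a best response exactly when $w_n\ge0\ge w_{n-2}$.

If $p(t)$ solves (1.2), then $t\,w(p(t))$, which we again call $w$, solves

$$\dot w_n=a_{n-1}q_{n-1}-s_{n+1}q_{n+1}+b_{n+3}q_{n+3},\qquad q\in BR(w).\tag{2.1}$$

This inclusion is invariant under $(w,t)\mapsto(cw,ct)$ for $c>0$. The induced flow is its action on the sphere of rays, after multiplying the right-hand side by $\|w\|$. Isomorphic games give linearly conjugate inclusions (2.1), and for linearly equivalent games the conjugacy preserves best responses. This proves the 'if' parts of Theorems 1.1 and 1.4.

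In the region $\Lambda_n=\{w_{n+3}>0>w_{n+4}\}$ only the strategies $n,\dots,n+3$ are used. Whenever only these are used,

$$\begin{aligned}\dot w_n&=-s_{n+1}q_{n+1}+b_{n+3}q_{n+3},&\qquad \dot w_{n+1}&=a_nq_n-s_{n+2}q_{n+2},\\ \dot w_{n+4}&=b_{n+1}q_{n+1}+a_{n+3}q_{n+3},& \dot w_{n+3}&=b_nq_n+a_{n+2}q_{n+2}.\end{aligned}\tag{2.2}$$

Write $x^\pm=\max(\pm x,0)$. By the first line, $(\dot w_{n+1},-\dot w_n)$ is a subgradient of the convex function

$$H_n=a_nw_n^++s_{n+2}w_n^-+s_{n+1}w_{n+1}^++b_{n+3}w_{n+1}^- .$$

So $H_n$ is constant. If $H_n>0$, then $(w_n,w_{n+1})$ runs anticlockwise around a quadrilateral, as follows.

| quadrant | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| play | $n,\ n+1$ | $n+2,\ n+1$ | $n+2,\ n+3$ | $n,\ n+3$ |
| time$/H_n$ | $1/(a_ns_{n+1})$ | $1/(s_{n+1}s_{n+2})$ | $1/(s_{n+2}b_{n+3})$ | $1/(a_nb_{n+3})$ |

If $H_n=0$, the equations $\dot w_n=\dot w_{n+1}=0$ determine $q$, and $w$ moves along a line from $\{w_{n+3}=0\}$ to $\{w_{n+4}=0\}$. The corresponding arc of rays is the $n$-th *side* of $\Gamma$. Its end point, *corner* $n$, is the starting point of side $n+1$.

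**Proposition 2.1.** *The induced flow of an RPS game is a continuous flow without rest points. Each periodic orbit other than $\Gamma$ has a semi-algebraic first return map.*

*Proof.* We check local uniqueness for (2.1), in both time directions, at each $w\ne0$. There are four cases.

1. One player has a unique best response. Then the other player's payoff differences move with constant non-zero speeds, which determines the solution.
2. The best responses are $n,n+2$ and $n+3,n+5$. Then $w_n$ and $w_{n+3}$ strictly increase nearby, which again determines the solution.
3. The point lies over an open side of $\Gamma$. This case was treated above.
4. The point lies over corner $n$. Strategy $n+5$ is not used nearby, so $w_{n+4}$ strictly increases. The solution comes from $\Lambda_n$ with $H_n=0$ and enters $\Lambda_{n+1}$ with $H_{n+1}=0$.

After the time change, solutions exist for all time [2] and never reach $0$. Uniqueness and upper semicontinuity give continuous dependence on the initial point.

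A rest point would require pure play with $\dot w$ a non-zero multiple of $w$. The two strategies would then be best responses to each other, or worst responses to each other. Both are impossible.

In cases 1 and 2, nearby solutions locally consist of at most three line segments. Near a periodic orbit other than $\Gamma$, a return to a flat transversal therefore involves a bounded number of segments. So the return map is semi-algebraic. ∎

## 3. The dynamics near the jitter orbit

### 3.1 An exact recurrence

Let $Z_n$ consist of the rays in $\{w_{n+4}=0\}$ near corner $n$. It is a local section, with coordinates $(w_n,w_{n+1})/w_{n+3}$. Let $T_n\colon Z_{n-1}\to Z_n$ be the transition map, and $P=T_6\circ\dots\circ T_1$ the return map to $Z_0$.

We measure angles in full turns. Along a solution of (2.2) with $H_n>0$, let $\theta\in\mathbb R$ be the angle of $(w_n,w_{n+1})$. Then

$$w_{n+4}=\delta_nH_nX_n(\theta)+\text{const},\qquad w_{n+3}=\omega_nH_nO_n(\theta)+\text{const}.$$

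Here $X_n$ and $O_n$ are increasing homeomorphisms of $\mathbb R$ commuting with $\theta\mapsto\theta+1$. By the table,

$$\delta_n=\Big(\frac1{a_n}+\frac1{s_{n+2}}\Big)(U_n+V_n),\qquad \omega_n=\Big(\frac1{s_{n+1}}+\frac1{b_{n+3}}\Big)\Big(\frac{b_n}{a_n}+\frac{a_{n+2}}{s_{n+2}}\Big).$$

Consider an orbit near $\Gamma$, different from $\Gamma$, and let $\phi_n$ be the angle of $(w_n,w_{n+1})$ when it meets $Z_n$. On $Z_{n-1}$ we have $w_{n+1}=-w_{n-1}$. So we can choose the $\phi_n\in\mathbb R$ in such a way that $\theta$ runs from $\phi_{n-1}-\frac14$ to $\phi_n$ in $\Lambda_n$. This *lift* is unique up to adding one integer to all $\phi_n$. Put

$$k_n=\phi_n-\phi_{n-1},\qquad Y_{n-1}(\phi)=O_n(\phi-\tfrac14).$$

At $Z_n$ we have

$$w_{n+3}=\omega_nH_n\big(O_n(\phi_n)-Y_{n-1}(\phi_{n-1})\big),\tag{3.1}$$

$$w_{n+3}+w_{n+1}=-w_{n+5}=\delta_{n+1}H_{n+1}\big(X_{n+1}(\phi_{n+1})-X_{n+1}(\phi_n-\tfrac14)\big).$$

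On $Z_n$ the ratios of $H_n$, $H_{n+1}$ and $w_{n+1}$ depend only on $\phi_n$. Set

$$c_n=\omega_n/\delta_{n+1},\qquad r_n(\phi_n)=c_nH_n/H_{n+1}.$$

Eliminating $w_{n+3}$ gives $F_n=0$, where

$$F_n:=r_n(\phi_n)\big(\phi_n-Y_{n-1}(\phi_{n-1})\big)+\phi_n+e_n(\phi_n)-X_{n+1}(\phi_{n+1})\tag{3.2}$$

and $e_n$ is continuous and $1$-periodic. In particular

$$k_{n+1}=r_n(\phi_n)\,k_n+O(1).\tag{3.3}$$

By (3.1), $z=e^{2\pi i\phi_n}/k_n$ is a topological coordinate on $Z_n$, with the corner at $z=0$. We use it from now on. Solutions of the equations $F_n=0$ with all $k_n$ large correspond exactly to orbits near $\Gamma$.

For fixed $\phi_n$, the number $k_{n+1}$ strictly increases with $k_n$. Hence $T_{n+1}$ is a homeomorphism preserving each ray of the $z$-plane, followed by the twist $z\mapsto ze^{2\pi i/|z|}$.

### 3.2 The profiles

The $1$-periodic function $g_n=1/(r_n\circ X_n^{-1})$ will be called the *profile* of corner $n$. Put $\lambda_n=\min r_n$ and $\mu_n=\max r_n$.

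**Lemma 3.1.** *The graph of $c_ng_n$ over the circle consists of three straight edges. In cyclic order its vertices have heights*

$$1-U_n,\qquad1+V_n,\qquad\gamma_n,$$

*and the edges opposite these vertices have horizontal lengths proportional to*

$$V_n,\qquad U_n,\qquad\tau_n(U_n+V_n).$$

*Moreover $\prod_{n=1}^6\lambda_n<1<\prod_{n=1}^6\mu_n$.*

*Proof.* On $Z_n$ we have $w_{n+2}=-w_n$, so

$$H_{n+1}=b_{n+4}w_n^++s_{n+2}w_n^-+a_{n+1}w_{n+1}^++s_{n+3}w_{n+1}^- .$$

At the angles $0,\frac14,\frac12,\frac34$ the ratio $H_{n+1}/H_n$ equals $\gamma_n,\ 1-U_n,\ 1,\ 1+V_n$. Both this ratio and $X_n$ are affine along each side of the quadrilateral $H_n=1$. By (2.2) and the table, the increments of $X_n$ in the four quadrants are proportional to $U_n,\ \tau_nU_n,\ \tau_nV_n,\ V_n$. The slopes in quadrants 2 and 3 agree, which proves the first statement.

With $D_n=b_ns_{n+2}+a_na_{n+2}=b_nb_{n+2}+s_na_{n+2}$ we have

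$$\frac{\omega_n}{\delta_n}=\frac{s_{n+1}+b_{n+3}}{a_n+s_{n+2}}\cdot\frac{D_n}{D_{n+1}},\qquad\text{so}\qquad\prod_{n=1}^6c_n=\prod_{n=1}^6\frac{(a_n+b_{n+2})+b_n}{(a_n+b_{n+2})+a_{n+2}} .$$

The $n$-th factor on the right lies strictly between $1$ and $b_n/a_{n+2}=\gamma_{n+2}$, or equals $1$. So it lies strictly between the minimum and the maximum of $c_{n+2}g_{n+2}$. Multiplying these inequalities gives the second statement. ∎

The three numbers in (G1) are proportional to the slopes of $g_n$.

Call the components of $\{r_n=\mu_n\}$ *peaks* and those of $\{r_n=\lambda_n\}$ *valleys*. By Lemma 3.1 there is one of each per period. They are points if (G1) holds. On the open intervals between them, the *laps*, $r_n$ is strictly monotone.

### 3.3 Periodic orbits

Fix $N\ge3$, put $L=6N$, and give $\mathbb R^{\mathbb Z/L}$ the $\ell^1$-norm $|\cdot|$. Consider the convex cone

$$C=\{\kappa;\ \lambda_n\kappa_n\le\kappa_{n+1}\le\mu_n\kappa_n\text{ for all }n\}.$$

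Its non-zero elements have positive entries. We call $\kappa_{n+1}/\kappa_n$ the *ratio at $n$*. By Lemma 3.1 we can take $N$ so large that the following holds.

> $(*)$ Ratios in $[\lambda_n,\mu_n]$ prescribed at three consecutive indices are attained by some $\kappa\in C$ whose other ratios lie in the open intervals $(\lambda_n,\mu_n)$.

Then $C$ has non-empty interior, and each of its $2L$ defining inequalities gives a facet.

Let $\mathcal F$ be the set of non-zero fixed points of $P^N$ in a small neighbourhood of $0$. For $z\in\mathcal F$ the sequence $k(z)=(k_n)$ is $L$-periodic, $|k(z)|$ is an integer, and $\phi_{n+L}=\phi_n+|k(z)|$.

A sequence $z_i\in\mathcal F$ has *shape* $\kappa\neq0$ if $k(z_i)/t_i\to\kappa$ for some $t_i\to\infty$. In that case (3.3) gives

$$r_n(\phi_n(z_i))\to\kappa_{n+1}/\kappa_n,\tag{3.4}$$

and so $\kappa\in C$.

To construct points of $\mathcal F$ we use a variant of the fixed point argument of [12]. Fix $\kappa\in C\setminus\{0\}$ and compact intervals $I_n=I_{n+L}$. For large $t$ take integers $j_n$ such that $j_n-j_{n-1}$ is $L$-periodic and equals $t\kappa_n+O(1)$. Consider the box

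$$\phi_n\in I_n+j_n,\qquad\phi_{n+L}=\phi_n+j_L-j_0 .\tag{3.5}$$

Suppose that each $F_n$ has opposite signs on the two faces where $\phi_n$ is extreme. Then, by the Poincaré–Miranda theorem, the $F_n$ have a common zero in the box, and this gives a point of $\mathcal F$.

On the box, $F_n/t=\kappa_nr_n(\phi_n)-\kappa_{n+1}+O(1/t)$. So the sign condition at $n$ holds for large $t$ provided that

$$r_n-\kappa_{n+1}/\kappa_n\ \text{ has opposite signs at the ends of } I_n.\tag{3.6}$$

**Lemma 3.2.** *For each $\kappa\in C\setminus\{0\}$ there are points $z_t\in\mathcal F$, defined for all large $t$, with $k(z_t)/t\to\kappa$. If $\kappa$ is interior, we can prescribe for each $n$ whether $\phi_n$ lies on an increasing or a decreasing lap.*

*Proof.* For interior $\kappa$, each lap contains an interval $I_n$ satisfying (3.6). Boundary points follow by approximation. ∎

## 4. The profiles are topological invariants

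In this section $G$ and $G'$ are RPS games, primes refer to $G'$, and $h$ is a germ of a homeomorphism fixing $0$ with $h\circ P=P'\circ h$. Take $N$ suitable for both games, and choose the neighbourhoods so that $h(\mathcal F)=\mathcal F'$.

### 4.1 A distance given by linking numbers

For $z,\tilde z\in\mathcal F$ put $\Delta_n=\phi_n(z)-\phi_n(\tilde z)$ and

$$d(z,\tilde z)=\sum_{n=1}^L\big|\lfloor\Delta_n\rfloor-\lfloor\Delta_{n-1}\rfloor\big| .$$

This does not depend on the lifts, and it differs from $|k(z)-k(\tilde z)|$ by at most $L$.

**Lemma 4.1.** *We have $d'(hz,h\tilde z)=d(z,\tilde z)$, and $|k'(hz)|-|k(z)|$ is constant on $\mathcal F$.*

*Proof.* Join the identity to $P^N$ by an isotopy fixing $0$, following the decomposition at the end of §3.1. Interpolate the modulus linearly in each radial stage, and the angle linearly in each twist stage. For distinct points $z,\tilde z$ of a small disc, let $\Theta(z,\tilde z)$ be the angle through which their difference turns during the isotopy. Then $\Theta(z,0)=|k(z)|$ on $\mathcal F$. We claim that for distinct $z,\tilde z\in\mathcal F$,

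$$d(z,\tilde z)=\Theta(z,0)+\Theta(\tilde z,0)-2\Theta(z,\tilde z).\tag{4.1}$$

The right-hand side is the winding number of $Q=z\tilde z/(z-\tilde z)^2$ as the two points move. Writing $z/\tilde z=\varrho e^{2\pi i\Delta}$, we have

$$1/Q=(\varrho+\varrho^{-1})\cos2\pi\Delta-2+i(\varrho-\varrho^{-1})\sin2\pi\Delta .$$

So $Q$ is real and positive exactly when $\Delta\in\mathbb Z$, and then $\varrho\ne1$.

In the $n$-th twist stage $\Delta$ moves linearly from $\Delta_{n-1}$ to $\Delta_n$. It increases if $\varrho<1$ and decreases if $\varrho>1$. In a radial stage $\Delta$ is constant, and if it is an integer then $\varrho-1$ keeps its sign. Hence $\Delta$ crosses every integer that it meets, and at each crossing $Q$ passes the positive axis anticlockwise. There are $d(z,\tilde z)$ crossings, which proves (4.1).

Let $\epsilon=\pm1$ according as $h$ preserves or reverses orientation. The function $\arg(hz-h\tilde z)-\epsilon\arg(z-\tilde z)$ has a continuous real lift $\Theta_h$ on the space of pairs of distinct points of a small disc. This space is connected and $hP^N=P'^Nh$, so

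$$\Theta'(hz,h\tilde z)+\Theta_h(z,\tilde z)=\Theta_h(P^Nz,P^N\tilde z)+\epsilon\,\Theta(z,\tilde z)+\text{const}.$$

For fixed points, including $0$, the terms $\Theta_h$ cancel. Both $|k(z)|$ and $|k'(hz)|$ tend to $+\infty$ as $z\to0$, so $\epsilon=1$. The lemma now follows from (4.1). ∎

### 4.2 The conjugacy on a large scale

We use Mankiewicz's theorem [6]: a surjective isometry between closed convex sets with non-empty interior in real normed spaces extends to an affine isometry of these spaces.

**Proposition 4.2.** *After rotating the labels of $G'$ and composing $h$ with transition maps, we have $\lambda_n'=\lambda_n$ and $\mu_n'=\mu_n$ for all $n$, and*

$$k'(hz)=k(z)+o(|k(z)|)\qquad\text{as }z\to0\text{ in }\mathcal F .$$

*Proof.* Let $R_t$ be the closure of $\{(k(z),k'(hz))/t;\ z\in\mathcal F\}$. The closed subsets of $\mathbb R^{2L}$ form a compact metrizable space under Kuratowski convergence, and $t\mapsto R_t$ is continuous. So the set of limit points of $R_t$ as $t\to\infty$ is non-empty and connected.

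Each limit point $R$ lies in $C\times C'$. By Lemmas 3.2 and 4.1 it projects onto both factors, and it is the graph of an isometry fixing $0$. This isometry is linear by Mankiewicz's theorem. Linear isometries of $\ell^1$ are signed permutations of the coordinates, and here the signs are positive. So there are finitely many possible $R$, and by connectedness only one occurs. It follows that $k'(hz)=Jk(z)+o(|k(z)|)$ for a single permutation $J$ with $JC=C'$.

The equation of each facet involves exactly two coordinates, and these are cyclically adjacent. Every adjacent pair occurs. Hence $J$ is a rotation or a reflection of $\mathbb Z/L$. Since $k_n(Pz)=k_{n+6}(z)$ and $hP=P'h$, it commutes with the shift by $6$. As $L>12$, it is a rotation, so $k'_{n+j}(hz)=k_n(z)+o(|k(z)|)$ for some $j\ge0$.

Replace $h$ by $T_j'\circ\dots\circ T_1'\circ h$ and subtract $j$ from the labels of $G'$. Then $J$ is the identity and $C=C'$, which gives the result. ∎

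From now on we assume this normalisation. Thus $h$ preserves shapes.

### 4.3 The conjugacy respects the coding

Number the peaks of $r_n$ consecutively by $\mathbb Z$, and define two integers attached to an angle $\phi$.

* If $r_n(\phi)<\mu_n$, let $\nu_n^-(\phi)$ be the number of the last peak to the left of $\phi$.
* If $r_n(\phi)>\lambda_n$, let $\nu_n^+(\phi)$ be the number of the peak in the same component of $\{r_n>\lambda_n\}$ as $\phi$.

So $\nu_n^+-\nu_n^-$ is $0$ on decreasing laps and $1$ on increasing laps. Moreover

$$r_n(\phi)<r_n(\tilde\phi)\quad\Longrightarrow\quad\lfloor\phi-\tilde\phi\rfloor=\nu_n^-(\phi)-\nu_n^+(\tilde\phi).\tag{4.2}$$

Indeed, $r_n\ge r_n(\tilde\phi)$ between $\tilde\phi$ and peak $\nu_n^+(\tilde\phi)$, so no integer translate of $\phi$ lies there. Hence, for $j\in\mathbb Z$, we have $\phi>\tilde\phi+j$ exactly when $\phi$ lies to the right of peak $\nu_n^+(\tilde\phi)+j$.

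For $z\in\mathcal F$, let $\phi_n'$ be the angles of $hz$. Where it is defined, put

$$\varepsilon_n^\pm(z)=\nu_n'^{\,\pm}(\phi_n')-\nu_n^\pm(\phi_n).$$

Differences of these numbers do not depend on the lifts.

**Lemma 4.3.** *Let $l\not\equiv n \pmod L$. There is an integer to which $\varepsilon_l^--\varepsilon_n^+$ is eventually equal along every sequence whose shape lies in*

$$\Omega=\{\kappa\in C;\ \kappa_{l+1}<\mu_l\kappa_l,\ \ \kappa_{n+1}>\lambda_n\kappa_n\}.$$

*Proof.* By Lemma 4.1, $\varepsilon^+_{n+L}-\varepsilon^+_n$ is constant, so we may assume $l<n<l+L$. Take $\kappa\in\Omega$. Define $\tilde\kappa$ by multiplying $\kappa_{l+1},\dots,\kappa_n$ by $1+\eta$ and the other entries by $1-\eta$. This raises the ratio at $l$, lowers the ratio at $n$, and changes no other ratio. So $\tilde\kappa\in C$ for small $\eta>0$. By Lemma 3.2, choose $\tilde z_t\in\mathcal F$ with $k(\tilde z_t)/t\to\tilde\kappa$.

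Let $B$ be a small open ball around $\kappa$, let $t$ be large, and let $k(z)/t\in B$. For the pair $z,\tilde z_t$, the sequence $\Delta$ decreases from index $l$ to $n$ and increases from $n$ to $l+L$. So

$$d(z,\tilde z_t)=|k(z)|-|k(\tilde z_t)|+2\lfloor\Delta_l\rfloor-2\lfloor\Delta_n\rfloor .$$

By (3.3), $r_l(\phi_l)<r_l(\tilde\phi_l)$ and $r_n(\phi_n)>r_n(\tilde\phi_n)$. Hence (4.2) gives

$$\lfloor\Delta_l\rfloor=\nu_l^-(\phi_l)-\nu_l^+(\tilde\phi_l),\qquad\lfloor\Delta_n\rfloor=\nu_n^+(\phi_n)-\nu_n^-(\tilde\phi_n)-1 .$$

By Proposition 4.2 the same formulas hold for $hz,h\tilde z_t$. Subtract and use Lemma 4.1. We find that $\varepsilon_l^-(z)-\varepsilon_n^+(z)$ depends only on $\tilde z_t$, so it is constant on $\{z\in\mathcal F;\ k(z)/t\in B\}$.

For large $t$ these sets are non-empty, and each meets the sets for all nearby values of $t$. So the constant is independent of $t$ for large $t$. It is the eventual value along every sequence with shape in $B$. The eventual value is therefore a locally constant function of $\kappa\in\Omega$. Since $\Omega$ is convex, it is constant. ∎

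We now single out one corner. Nothing below depends on which, so we call it $0$. Call a sequence *admissible* if it has a shape whose ratio at each $n\not\equiv0 \pmod L$ lies in $(\lambda_n,\mu_n)$.

Along admissible sequences, choose the lift of $hz$ so that $\varepsilon_3^+=0$. Apply Lemma 4.3 to the pairs $(n,3)$ for $n=-1,0,1,2$, and then to the pairs $(2,n)$ for $n=-1,0,1$. It shows that $\varepsilon_1^\pm$ and $\varepsilon_{-1}^\pm$ are eventually equal to constants that do not depend on the sequence. The same holds for $\varepsilon_0^+$ if the ratio at $0$ exceeds $\lambda_0$, and for $\varepsilon_0^-$ if it is below $\mu_0$.

For $n=\pm1$ the constants for $\varepsilon_n^+$ and $\varepsilon_n^-$ coincide. This is because $\nu_n^+-\nu_n^-$ takes both values $0$ and $1$ by Lemma 3.2, while $\nu_n'^{\,+}-\nu_n'^{\,-}$ can take no others. Let $\psi_n$ map each lap of $r_n$ onto the lap of $r_n'$ whose numbers are shifted by this constant, in such a way that $r_n'\circ\psi_n=r_n$. Then $\psi_n$ is continuous and strictly increasing on the union of the laps, and commutes with translation by $1$.

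Using (3.4) we obtain, along every admissible sequence:

* **(a)** $\phi_n'-\psi_n(\phi_n)\to0$ for $n=\pm1$.
* **(b)** If $\phi_0$ approaches a peak (or valley) $\Pi$ of $r_0$, then $\phi_0'$ approaches a peak (or valley) $\Pi'$ of $r_0'$ which depends only on $\Pi$.

Passing to $h^{-1}$ changes the signs of the $\varepsilon_n^\pm$. So (a) and (b) also hold for $h^{-1}$, with the inverse correspondences.

### 4.4 Orbits which barely exist

**Proposition 4.4.** *If $G$ satisfies (G1), then each $g_n'$ is a translate of $g_n$.*

*Proof.* We prove this for $n=1$. Write $\lambda,\mu,X,Y$ for $\lambda_0,\mu_0,X_1,Y_{-1}$, and put $\Phi(\phi)=(1+\mu)\phi+e_0(\phi)$. Then

$$F_0=\big(r_0(\phi_0)-\mu\big)\big(\phi_0-Y(\phi_{-1})\big)+\Phi(\phi_0)-X(\phi_1)-\mu Y(\phi_{-1}).\tag{4.3}$$

The first term is at most $0$ when $k_0$ is large. Fix a peak $\Pi$ of $r_0$, and let $M=\max_\Pi\Phi$ and $M'=\max_{\Pi'}\Phi'$. We claim that for $\xi$ on a lap of $r_1$ and $\eta$ on a lap of $r_{-1}$,

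$$X(\xi)+\mu Y(\eta)<M\quad\Longrightarrow\quad X'(\psi_1\xi)+\mu Y'(\psi_{-1}\eta)\le M'.\tag{4.4}$$

By $(*)$, take $\kappa\in C$ with $\kappa_0=1$, with ratios $r_{-1}(\eta),\ \mu,\ r_1(\xi)$ at $-1,0,1$, and with all other ratios non-extreme. By Dirichlet's theorem there are pairs of integers $t,j$ with $t\to\infty$ and $j-\mu t\to0$. Use the box (3.5) with $j_{-1}=-t$, $j_0=0$, $j_1=j$ and the following intervals.

* For $n\not\equiv0$, the interval $I_n$ lies in a lap and satisfies (3.6).
* The intervals $I_1\ni\xi$ and $I_{-1}\ni\eta$ are so short that $X+\mu Y<M$ on $I_1\times I_{-1}$.
* The interval $I_0$ runs from a point of $\Pi$ where $\Phi=M$ to the next valley.

When $\phi_0$ is the left end of $I_0$,

$$F_0=M-X(\phi_1-j)-\mu Y(\phi_{-1}+t)-(j-\mu t),$$

which is positive for large $t$. At the right end, $F_0/t\to\lambda-\mu<0$. So the boxes give a sequence in $\mathcal F$ with shape $\kappa$.

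By (3.4), $\phi_1-j\to\xi$, $\phi_{-1}+t\to\eta$, and $\phi_0$ approaches $\Pi$. By (a) and (b), $\phi_1'-j\to\psi_1\xi$, $\phi_{-1}'+t\to\psi_{-1}\eta$, and $\phi_0'$ approaches $\Pi'$. As $F_0'=0$, formula (4.3) for $G'$ gives

$$X'(\phi_1'-j)+\mu Y'(\phi_{-1}'+t)+(j-\mu t)\le\Phi'(\phi_0').$$

Letting $t\to\infty$ proves (4.4). We have not used (G1), so (4.4) also holds with the two games interchanged.

Define

$$\alpha(x)=X'\psi_1X^{-1}(x)-x,\qquad\hat\alpha(y)=Y'\psi_{-1}Y^{-1}(y)-y .$$

By (G1), these functions are defined and continuous outside discrete sets. They are $1$-periodic and bounded. Take $x,y$ in their domains with $x+\mu y=M$. Approximating $x$ from below in (4.4) gives

$$x+\alpha(x)+\mu\big(y+\hat\alpha(y)\big)\le M'.$$

If this inequality were strict, it would remain so for some $\tilde x>x$. The interchanged form of (4.4) would then give $\tilde x+\mu y\le M$, which is false. Therefore

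$$\alpha(M-\mu y)+\mu\,\hat\alpha(y)=\text{const}\qquad\text{for almost all }y.$$

Repeat the argument at a valley, replacing $\mu$ by $\lambda$ and maxima by minima, and reversing the inequalities. For some $M_0$ this gives

$$\alpha(M_0-\lambda y)+\lambda\,\hat\alpha(y)=\text{const}\qquad\text{for almost all }y.$$

Let $\mathcal T$ be the group of translations that preserve $\alpha$ almost everywhere. It is a closed subgroup of $\mathbb R$ containing $1$. By the two identities, the corresponding group for $\hat\alpha$ equals both $\mathcal T/\mu$ and $\mathcal T/\lambda$. Since $0<\lambda<\mu$, the group $\mathcal T$ cannot be cyclic. So $\mathcal T=\mathbb R$ and $\alpha$ is constant.

The relation $r_1'\circ\psi_1=r_1$ now reads $g_1'(x+\alpha)=g_1(x)$ outside a discrete set. By continuity it holds for all $x$. ∎

## 5. Proof of Theorems 1.1 and 1.3

### 5.1 Recognising the jitter orbit

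Suppose that the induced flows of two RPS games $G,G'$ are topologically equivalent. Then $\Gamma$ is mapped to a periodic orbit, and sliding along orbits conjugates the germs of their return maps.

The function $|k|$ is continuous and integer-valued on $\mathcal F$, and tends to infinity at $0$. So its level sets are open and closed in $\mathcal F\cup\{0\}$. Since $\mathcal F$ accumulates at $0$, the fixed point set of $P^N$ is not locally connected at $0$.

Semi-algebraic sets are locally connected. By Proposition 2.1 the image of $\Gamma$ must therefore be $\Gamma'$. So $P$ and $P'$ are conjugate, and Section 4 applies.

### 5.2 Reading off the payoffs

Now let $G$ be generic. After a rotation of labels, $g_n'$ is a translate of $g_n$ for each $n$. By (G1) the slope changes at all three vertices of $g_n$. So these correspond to the three vertices of $g_n'$, in the same cyclic order.

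Give each vertex a weight equal to the horizontal length of the opposite edge. By Lemma 3.1, the first vertex of $g_n$ is lower than the second, and the weighted mean of these two heights is

$$\frac{V_n(1-U_n)+U_n(1+V_n)}{c_n(U_n+V_n)}=\frac1{c_n}.$$

The same holds for $G'$. Let $S$ be the set of $n$ for which the first two vertices of $g_n'$ do not correspond to the first two of $g_n$. For $n\notin S$ we have $c_n'=c_n$.

For $n\in S$ there are two possibilities. They correspond to the second and third vertices of $g_n$, which requires $\gamma_n>1+V_n$. Or they correspond to the third and first, which requires $\gamma_n<1-U_n$. In both cases the weighted mean gives $c_n/c_n'=\chi_n$.

We also have

$$\prod_{n=1}^6(1-U_n)(1+V_n)\gamma_n=\prod_{n=1}^6\frac{a_n}{s_n}\cdot\frac{s_n}{b_n}\cdot\frac{b_n}{a_n}=1 .$$

So the product of the eighteen vertex heights of the six profiles is $(\prod c_n)^{-3}$. Hence $\prod c_n=\prod c_n'$, that is, $\prod_{n\in S}\chi_n=1$. By (G2), $S$ is empty.

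It follows that $U_n'=U_n$ and $\gamma_n'=\gamma_n$ for all $n$. These numbers determine $b_n/a_n$ and $b_{n+4}/a_n$, and hence all $a_n,b_n$ up to one factor for each parity. So the games are isomorphic.

### 5.3 The generic set and the Shapley family

For (1.1), the quadruple $(U_n,V_n,\gamma_n,\tau_n)$ equals

$$\Big(\frac\beta{1+\beta},\ \frac1\beta,\ \frac\beta{1-\beta},\ 1-\beta\Big)\ \text{ for even }n,\qquad\Big(\beta,\ \frac{1-\beta}\beta,\ \beta,\ \frac1{1+\beta}\Big)\ \text{ for odd }n.$$

The corresponding triples in (G1) are

$$\frac1{1-\beta}\Big(1,\ 2\beta^2-1,\ \frac{1-2\beta-\beta^2}\beta\Big)\qquad\text{and}\qquad\Big(1+\beta,\ -1-\beta,\ \frac{1-2\beta}\beta\Big).$$

An entry vanishes exactly when $\beta$ is $\sqrt2-1$, $1/2$ or $1/\sqrt2$. Two entries of a triple coincide exactly when $\beta$ is $1/2$ or $(\sqrt{13}-3)/2$.

In (1.3) we have $\chi>1$ in the first case and $\chi<1$ in the second. Here the first case occurs only for $\beta>1/\sqrt2$, and the second only for $\beta<1/2$. So (G2) always holds, and the list of exceptions in Theorem 1.3 is correct.

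Distinct values of $\beta$ give non-isomorphic games, because $\beta=\min_nb_n/a_n$. By §5.2 it only remains to separate the four exceptional games from each other. By Proposition 4.2,

$$\max_n\frac{\mu_n}{\lambda_n}=\max_n\frac{\max(1+V_n,\gamma_n)}{\min(1-U_n,\gamma_n)}$$

is a topological invariant for all RPS games. At the four exceptional parameters, in increasing order, it equals

$$\frac{11+3\sqrt{13}}2,\qquad3+2\sqrt2,\qquad\frac92,\qquad2+2\sqrt2 .$$

These are distinct, which proves Theorem 1.3.

Finally, (G1) is an open condition, and where it holds the cases in (1.3) are locally constant. So the generic set is open. Each way in which (G1) can fail is a rational equation, and it is non-trivial by the example above.

For (G2), take $b_n=1$ and $a_n=a$ for all $n$, and let $a\to0$. The two rational expressions in (1.3) tend to $2$ and to $\infty$. So no non-empty product of such expressions is identically $1$. The non-generic games therefore lie in a proper algebraic subset. This completes the proof of Theorem 1.1. ∎

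## 6. Proof of Theorem 1.4

By scaling, every finite piece of a solution of (2.1) avoiding $0$ corresponds to a piece of a solution of (1.2) near $E$. So we may work with (2.1).

Fix $n$ and $m\in\{n+1,n+3\}$. Consider sequences of play made up of the following four parts:

1. a pair containing $n+5$;
2. $K_1$ pairs using only $n,\dots,n+3$, the last being $(n,m)$;
3. $K_2$ pairs using only $n+1,\dots,n+4$, the first being $(n+4,m)$;
4. a pair containing $n+5$.

Let $t_0<t_1<t_2$ be the times separating these parts. At $t_0$ and $t_2$, strategy $n+5$ ties with the better of $n+1$ and $n+3$. So at these times $|w_{n+3}|$ and $|w_{n+5}|$ are at most $|w_{n+1}|$.

Equations (2.2) hold on $[t_0,t_1]$, and they hold with $n+1$ in place of $n$ on $[t_1,t_2]$. Each pair corresponds to one quadrant. Therefore at time $t_1$,

$$w_{n+3}=\omega_nH_n\big(K_1/4+O(1)\big),\qquad-w_{n+5}=\delta_{n+1}H_{n+1}\big(K_2/4+O(1)\big).$$

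At this time $w_{n+4}=0$ and $-w_{n+5}=w_{n+3}+w_{n+1}$. So, as $K_1,K_2\to\infty$,

$$K_1/K_2=1/r_n(\phi)+o(1),$$

where $\phi$ is the angle of $(w_n,w_{n+1})$. This angle lies in the closed first quadrant if $m=n+1$, and in the closed fourth quadrant if $m=n+3$. Conversely, a point of $Z_n$ near the corner, with angle in the corresponding open quadrant, produces such a sequence with $K_1$ and $K_2$ large.

By Lemma 3.1, the limit values of $K_1/K_2$ form an interval. Its end points are $\gamma_n/c_n$ and $(1-U_n)/c_n$ when $m=n+1$. They are $\gamma_n/c_n$ and $(1+V_n)/c_n$ when $m=n+3$. The only common end point is $\gamma_n/c_n$. Hence the set of sequences of play determines each of these three numbers.

Put $x_n=a_n/s_n$. We now know

$$x_n(1-x_{n+2})=\frac{1-U_{n-1}}{1+V_{n-1}}\qquad\text{and}\qquad\frac{1-U_n}{\gamma_n}=\frac{x_{n+1}\,a_n}{b_{n+4}} .$$

The product of both expressions over all even $n$ is $(x_0x_2x_4)^2\,x_1x_3x_5$. Over odd $n$ it is $(x_1x_3x_5)^2\,x_0x_2x_4$. So $x_0x_2x_4$ and $x_1x_3x_5$ are determined.

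Suppose that two games have the same sequences of play and that $x_n'>x_n$. The first expression forces $x_{n+2}'>x_{n+2}$ and then $x_{n+4}'>x_{n+4}$, contradicting the equality of the products. By symmetry $x_n'=x_n$ for all $n$. So $U_n'=U_n$ and $\gamma_n'=\gamma_n$, and the games are linearly equivalent as in §5.2. ∎

## 7. Conclusion

Infinitely many periodic orbits accumulate on $\Gamma$ in the induced flow of every RPS game. For a generic game, the way in which they are linked records the payoffs up to isomorphism. So the existence of dithering is robust, but near a generic game its topological type changes under every perturbation that changes the isomorphism class.

Two questions remain open. We do not know whether genericity can be dropped from Theorem 1.1, as it can from Theorem 1.4. Also, Theorems 1.1 and 1.3 concern the induced flow, and their proofs use linking in three dimensions. They do not decide how many moduli there are for arbitrary topological equivalences of the original dynamics on the four-dimensional space $\Sigma$.
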